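# Efficient estimation of a non-parametric variable importance measure when the reference level is rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Chambaz, Neuvial and van der Laan introduced a variable importance measure for an exposure that has an atom at a reference level and a *continuum* of other levels. Their efficiency theorem requires the reference level to be frequent and a product of estimation errors to be small. We let the mass of the reference level vanish at any polynomial rate slower than $1/n$. In Hölder models we determine, boundary cases aside, exactly when an estimator can be asymptotically linear with the efficient influence curve. Neither the density of the covariates nor that of the exposure is assumed smooth. When the reference level is rare enough, the continuum lowers the required smoothness below the classical threshold $d/2$. For such levels we also obtain the minimax exponent where efficiency is impossible. The main lower bound uses an irregular exposure density to hide a perturbation of the regression function from the continuum.

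## 1 Introduction

Suppose that we observe $n$ independent copies of $O=(W,X,Y)\sim P$, where $W$ is a vector of covariates, $X$ an exposure and $Y$ a response. The exposure equals the reference level $0$ with positive probability and is otherwise continuous. Write
$$\theta(X,W)=E(Y|X,W),\quad b=\theta(0,\cdot),\quad \mu(W)=E(X|W),\quad g(W)=P(X=0|W),\quad \sigma^2=E(X^2).$$
The variable importance measure of Chambaz, Neuvial and van der Laan [3] is
$$\Psi(P)=\arg\min_{\psi}E\{(\theta(X,W)-b(W)-\psi X)^2\}=\frac{E\{X(Y-b(W))\}}{\sigma^2}.$$

Their main asymptotic result [3, Corollary 1] concerns a targeted minimum loss estimator (TMLE). It assumes that the estimator of $g$ is bounded away from zero, that a Donsker condition holds, and that
$$\|\hat b-b\|_2\,\big(\|\hat\mu-\mu\|_2+\|\hat g-g\|_2\big)=o_P(n^{-1/2}).\tag{1}$$

In their genomic example, $X$ is a centered DNA copy number. For a gene that is altered in almost every tumor, few observations lie at the reference level, while many may lie close to it. This suggests letting $g$ be of order $p_n$, with $np_n=n^{\nu+o(1)}$ for some $\nu\in(0,1]$, and asking how much the nearby observations can help.

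Let $W$ be $d$-dimensional. Let $g/p_n$, $\mu$ and $\theta$ have smoothness $\alpha$, $\gamma$ and $\beta$ in $w$, and let $\theta$ have smoothness $s$ in $x$. Set $\kappa=sd/(sd+\beta)$. We show that asymptotic linearity with the influence curve of [3] can be achieved if
$$\alpha+\beta\max(1,\kappa/\nu)>\frac d2\tag{G}$$
and
$$\gamma+\beta>\frac{\nu d}{2}.\tag{M}$$
If either inequality is strictly reversed, then no estimator even attains the rate $(np_n)^{-1/2}$.

For $\nu=1$ these conditions reduce to the known threshold $\beta+\min(\alpha,\gamma)>d/2$ [6, 10]. The contribution of this article is the range $\nu<1$.

Section 2 sets out the model and Section 3 builds the estimator. Section 4 states the results, including the minimax rates. Section 5 gives an example and discusses related works. The proofs are in the appendix.

We write $Pf=\int f\,dP$, and $P_n$ for the empirical measure. The symbols $\lesssim$, $\asymp$, $O_P$ and $o_P$ are uniform over the model. The letter $c$ denotes a small positive constant that may change from line to line.

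## 2 The parameter and the model

For $a>0$, let $\|\cdot\|_a$ be the usual Hölder norm. It bounds all derivatives of order less than $a$, and the $(a-\lceil a\rceil+1)$-Hölder seminorms of those of order $\lceil a\rceil-1$.

Fix $\alpha,\beta,\gamma,s>0$ and $L\ge4$. Let $p=p_n\in(0,1/4]$ be such that $N=np=n^{\nu+o(1)}$, with $\nu\in(0,1]$. The model $\mathcal M_n$ consists of the laws on $[0,1]^d\times[-1,1]^2$ satisfying the following conditions.

- **A1.** The law $F$ of $W$ has a density $f$ with values in $[1/L,L]$.
- **A2.** The function $r=g/p$ satisfies $r\ge1/L$ and $\|r\|_\alpha\le L$. Moreover $\|\mu\|_\gamma\le L$.
- **A3.** For all $x$ and $w$, $\|\theta(x,\cdot)\|_\beta\le L$ and $\|\theta(\cdot,w)\|_s\le L$.
- **A4.** On $[-1,1]\setminus\{0\}$, the law of $X$ given $W=w$ has a density $f_1(x|w)\in[1/L,L]$ with respect to $dx/2$.

No smoothness is imposed on $f$ or $f_1$. As in [3], regularity is required only of $\theta$, $\mu$ and $g$. Note that $\sigma^2\ge1/(3L)$.

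By [3, Proposition 1], the efficient influence curve of $\Psi$ in the non-parametric model is
$$D^\star(P)=\frac{(X-H)(Y-b(W))-X^2\Psi(P)}{\sigma^2},\qquad H=\frac{\mathbf 1\{X=0\}\,\mu(W)}{g(W)}.\tag{2}$$
Here we have summed the two components given in [3]. For each fixed $j\ge1$, $P|D^\star(P)|^j\lesssim p^{1-j}$.

## 3 Overview of the estimation procedure

We estimate $b$, $\mu$ and $1/r$ independently, each with very small bias. We then solve the influence curve equation.

Fix $\delta\in(0,\nu/2)$. Set $R=\lceil4/\delta\rceil$ and $m=n/\log n$, and fix an integer $D\ge\max(\alpha,\beta,\gamma,s)$.

The construction uses a bounded number $J_0$ of disjoint auxiliary folds, whose sizes are independent Poisson variables of mean $m$. They are taken from the first $\lceil2J_0m\rceil$ observations. This is possible with probability tending to one; otherwise we return $0$. We may therefore analyze the folds as independent Poisson processes of intensity $mP$. The remaining $n'\sim n$ observations have empirical measure $\mathbb P$.

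### 3.1 Local fits

A local fit is specified by a response $Z$, a set $I$ of exposures, and a partition of $[0,1]^d$ into $k$ dyadic cubes. The set $I$ is $[-1,1]$, $\{0\}$ or $[-h,h]\setminus\{0\}$. We put $|I|=1$, $p$ or $h$ accordingly, and $M=m|I|/k$.

On a cube $Q$, let $\phi$ be the vector of monomials of total degree at most $D$ in the rescaled coordinates of $w$. When $I=[-h,h]\setminus\{0\}$, we also include their products with $x/h,\dots,(x/h)^D$.

From fresh folds $l=0,\dots,R$, compute
$$\hat\Sigma_l=M^{-1}\sum\phi\phi^\top,\qquad \hat y_l=M^{-1}\sum\phi Z,$$
the sums being over the observations in $I\times Q$. By A1, A2 and A4, $\Sigma=E\hat\Sigma_l$ has spectrum in $[1/C_0,C_0]$, for a constant $C_0=C_0(L,d,D)$.

Let $\Omega=\hat\Sigma_0^{-1}$ if all eigenvalues of $\hat\Sigma_0$ exceed $1/(2C_0)$, and $\Omega=\mathrm{Id}$ otherwise. Iterate
$$\hat a_0=0,\qquad \hat a_l=\hat a_{l-1}+\Omega(\hat y_l-\hat\Sigma_l\hat a_{l-1}),\quad 1\le l\le R.$$
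The fit is $\hat z(w)=\phi(0,w)^\top\hat a_R$ for $w\in Q$.

Let $\Pi_k$ be the orthogonal projection in $L^2(F)$ onto the piecewise polynomials of degree at most $D$ on the partition.

**Lemma 1.** *Suppose that $M\ge n^{\delta/2}$. The restrictions of $\hat z$ to distinct cubes are independent, and $E\hat z$ is a piecewise polynomial of degree at most $D$. The following bounds hold uniformly in $w$.*

*(a) If $Z=X$ and $I=[-1,1]$, then $|E\hat z-\Pi_k\mu|\lesssim n^{-1}$ and $\operatorname{Var}\hat z\lesssim k/m$.*

*(b) If $Z=\mathbf 1\{X=0\}/p$ and $I=[-1,1]$, then $|E\hat z-r|\lesssim k^{-\alpha/d}+n^{-1}$ and $\operatorname{Var}\hat z\lesssim k/(mp)$.*

*(c) If $Z=Y$ and $I=[-h,h]\setminus\{0\}$, then $|E\hat z-b|\lesssim h^s+k^{-\beta/d}+n^{-1}$ and $\operatorname{Var}\hat z\lesssim k/(m|I|)$. If instead $I=\{0\}$, the same holds without the term $h^s$.*

### 3.2 Initial estimators

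Choose powers of $2^d$ such that
$$k_0\asymp n^{\nu-\delta},\quad k_b\asymp n^{\max(\nu,\kappa)-\delta},\quad k_\mu\asymp n^{1-\delta},\quad k_b\le k_\mu,\quad k_0\le K\le\min(k_0^2,k_\mu).$$

**Estimating $\mu$.** Let $\hat\mu$ be the fit (a) with $k_\mu$ cubes.

**Estimating $b$.** Let $\hat b$ be the fit (c) with $k_b$ cubes. We use $I=\{0\}$ if $\nu\ge\kappa$. If $\nu<\kappa$, we use the continuum instead, with $h=n^{\kappa-1}$, so that $h^s=n^{-\beta\kappa/d}$. In both cases $|I|\gtrsim p$ and
$$|E\hat b-b|\lesssim k_b^{-\beta/d}+n^{-1},\qquad \operatorname{Var}\hat b\le n^{-\delta+o(1)}.\tag{3}$$

**Estimating $1/r$.** Let $\hat r_k$ be the fit (b) with $k$ cubes. Start from $\hat v_0=1/\max(\hat r_{k_0},1/L)$ and perform Newton steps
$$\hat v_{j+1}=2\hat v_j^{(1)}-\hat r\,\hat v_j^{(2)}\hat v_j^{(3)},\qquad 0\le j\le R.\tag{4}$$
Here the $\hat v_j^{(i)}$ are independent copies of $\hat v_j$. The factor $\hat r$ is a fresh copy of $\hat r_{k_0}$ for $j<R$, and of $\hat r_K$ for $j=R$. Set $\hat v=\hat v_{R+1}$.

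For a random function $U$ on $[0,1]^d$, define
$$\mathcal C(U)=\iint|\operatorname{Cov}(U(w),U(w'))|\,dF(w)\,dF(w').$$

**Lemma 2.** *Uniformly in $w$, $|1-rE\hat v|\lesssim K^{-\alpha/d}+n^{-1}$ and $\operatorname{Var}\hat v\lesssim K/(mp)$. Moreover $\mathcal C(\hat v)\lesssim1/(mp)$.*

The lemma allows $K$ to be much larger than $N$, in which case most cubes contain no observation at the reference level.

### 3.3 The final estimator

Let $\hat H=\mathbf 1\{X=0\}\hat\mu(W)\hat v(W)/p$, and define
$$\psi_n=\frac{\mathbb P\{(X-\hat H)(Y-\hat b(W))\}}{\mathbb PX^2},\qquad \hat D=\frac{(X-\hat H)(Y-\hat b(W))-X^2\psi_n}{\mathbb PX^2},\qquad s_n^2=\mathbb P\hat D^2 .$$
This is an estimating-equation estimator. It differs from the TMLE of [3].

## 4 Asymptotics

### 4.1 Asymptotic normality

We begin with an expansion that holds for all values of the smoothness indices.

**Proposition 1.** *Uniformly over $P\in\mathcal M_n$,*
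$$\psi_n-\Psi(P)=P_nD^\star(P)+o_P(N^{-1/2})+O_P\!\left(\frac{\sqrt{K\log n}}{N}+K^{-\alpha/d}k_b^{-\beta/d}+k_\mu^{-(\gamma+\beta)/d}\right).$$

Where (1) involves a product of root mean square errors, the last two terms are products of approximation errors.

**Theorem 1 (asymptotic normality).** *Assume (G) and (M). Take $K=k_0$ and $\delta$ small enough. Then, uniformly over $P\in\mathcal M_n$,*
$$\psi_n-\Psi(P)=P_nD^\star(P)+o_P\big((np_n)^{-1/2}\big).$$
*Moreover, for any $c_0>0$, $\sqrt n(\psi_n-\Psi(P))/s_n$ converges in law to $\mathcal N(0,1)$, uniformly over the $P\in\mathcal M_n$ such that $p_nPD^\star(P)^2\ge c_0$.*

The last restriction only excludes degenerate variances, since
$$p_nPD^\star(P)^2\ge E\{\mu(W)^2\operatorname{Var}(Y|X=0,W)/r(W)\}.$$

When $\nu\ge\kappa$, the proof uses A3 and A4 only through $\|b\|_\beta\le L$ and the lower bound on $\sigma^2$. In particular, when $p_n$ is constant, no continuity of $\theta$ in $x$ is needed.

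### 4.2 Sharpness and minimax rates

Introduce the exponents
$$\rho_g=\max\left\{\frac{2\alpha\nu+\beta\kappa}{d+2\alpha},\ \frac{2(\alpha+\beta)\nu}{d+2\alpha+2\beta}\right\},\qquad \rho_\mu=\frac{\gamma+\beta}{d},\qquad \rho_c=\min\left\{\frac{s}{2s+1},\frac{\beta\kappa}{d}\right\},$$
$$\rho^\star=\max\big\{\rho_c,\ \min(\nu/2,\rho_g,\rho_\mu)\big\}.$$
Condition (G) is equivalent to $\rho_g>\nu/2$, and (M) to $\rho_\mu>\nu/2$. The exponent $\rho_c$ is attained by using the continuum alone.

**Theorem 2 (lower bound).** *For every $\rho>\rho^\star$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal M_n}P\big(|T_n-\Psi(P)|\ge n^{-\rho}\big)\ge\frac12,$$
*where the infimum is over all estimators. If (G) or (M) is strictly reversed, then $\rho^\star<\nu/2$, so no estimator attains the rate $(np_n)^{-1/2}$ uniformly.*

The bound is attained whenever (G) holds, and also whenever the reference level is rare enough.

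**Theorem 3 (minimax exponent).** *Assume that (G) holds or that*
$$\nu\le\kappa\left(\frac12+\frac{\alpha+\beta}{d}\right).\tag{5}$$
*For every $\rho<\rho^\star$, there are estimators $T_n$ such that $\sup_{P\in\mathcal M_n}P(|T_n-\Psi(P)|\ge n^{-\rho})\to0$. Hence $\rho^\star$ is the minimax exponent.*

Under (G) and (M), the estimator of Theorem 1 therefore has the optimal exponent exactly when $\nu/2\ge\rho_c$. For still rarer reference levels, it is better to discard the atom.

If (G) fails and (5) holds, then $\rho_g=(2\alpha\nu+\beta\kappa)/(d+2\alpha)$. This exponent combines the two sources of information: the atom enters through $\alpha\nu$ and the continuum through $\beta\kappa$.

Two cases are left open. We do not decide whether efficiency is possible on the boundary of the region defined by (G) and (M). Nor do we determine the minimax exponent in general when (G) and (5) both fail. In addition, the tuning depends on the model constants and the number of folds can be large, so we make no claim about finite-sample performance.

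## 5 Illustration and related works

### 5.1 An example

Take $d=4$, $\beta=s=1$ and $p_n=n^{-1/2}$. Then $\nu=1/2$, $\kappa=4/5$ and $\rho_c=1/5$.

With a frequent reference level, the threshold would be $\alpha>1$ and $\gamma>1$. With the rare one, consider the analogue of (1), in which $g$ is replaced by $r$ and $n^{-1/2}$ by $N^{-1/2}$. At the usual non-parametric rates it requires $\alpha>3/2$ and $\gamma>6/11$, even when $\hat b$ borrows from the continuum.

Theorem 1 requires only $\alpha>2/5$, and allows every $\gamma>0$. For $\alpha\le2/5$, Theorems 2 and 3 give the minimax exponent $(5\alpha+4)/(10\alpha+20)$.

### 5.2 Related works

The difficult part of $\Psi$ is $E\{\mu(W)b(W)\}$, which is a doubly robust functional. When $g$ is bounded away from zero, cross-fitting removes the Donsker condition [4]. Higher order influence functions [9] weaken the product condition. Their empirical version, due to Liu, Mukherjee, Newey and Robins [6], is efficient under the threshold of Robins et al. [10] without any smoothness of $f$. We claim no novelty for the threshold at $\nu=1$.

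Vanishing propensities are studied for missing outcomes by Zhang, Chakrabortty and Bradic [13] and by Testa, Xu, Lei and Roeder [11]. Their general results rest on rate conditions for the nuisance estimators, and their setting has no continuum of neighboring exposures. Conversely, Bonvini and Kennedy [2] obtain higher order upper bounds for a continuous exposure with no atom and a smooth conditional density. To our knowledge, neither the threshold for $\nu<1$ nor the exponent $(2\alpha\nu+\beta\kappa)/(d+2\alpha)$ appears in the literature.

Several of our tools are borrowed.

- Independent undersmoothed nuisance estimators are due to Newey and Robins [8]; see also [7].
- The iteration of Section 3.1 is a form of the Gram matrix correction in [6].
- Correlating random perturbations of the propensity and of the regression is the method of [10].
- Matching moments while changing an extrapolated value at zero is familiar from support size estimation [12].

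It is also known that rough designs slow down estimation in other problems [1, 5]. A result of this kind for the expected conditional covariance is attributed to Park (2026) in [14]. Our bound involving $\rho_\mu$ is of the same type. The new step in the lower bound is Lemma 3 and its combination with a perturbation of the atom at a coarser scale.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Independence follows from the Poisson property, and $E\hat z=\phi(0,\cdot)^\top E\hat a_R$ is polynomial on each cube.

Fix a cube and let $a^*=\Sigma^{-1}E\hat y_1$, which is bounded. Put $V=1/p$ in case (b) and $V=1$ otherwise. The errors $\Delta_l=\hat a_l-a^*$ satisfy
$$\Delta_l=(\mathrm{Id}-\Omega\hat\Sigma_l)\Delta_{l-1}+\Omega(\hat y_l-\hat\Sigma_la^*),\qquad\Delta_0=-a^*.\tag{6}$$
The vector $\hat y_l-\hat\Sigma_la^*$ is centered, with second moment $O(V/M)$.

The matrix $\Omega$ is bounded. In both cases of its definition, $\|\mathrm{Id}-\Omega\Sigma\|\lesssim\min(1,\|\hat\Sigma_0-\Sigma\|)$. The entries of $M\hat\Sigma_l$ are compound Poisson variables with cumulants $O(M)$. Hence $E\|\hat\Sigma_l-\Sigma\|^j\lesssim M^{-j/2}$ for each fixed $j$.

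By (6), $E(\Delta_R|\Omega)=-(\mathrm{Id}-\Omega\Sigma)^Ra^*$, so $|E\Delta_R|\lesssim M^{-R/2}\le n^{-1}$. Also by (6), $E|\Delta_1|^2\lesssim V/M$. For $l\ge2$, conditioning on the earlier folds gives $E|\Delta_l|^2\lesssim E|\Delta_{l-1}|^2+V/M$. This proves the variance bounds.

It remains to study $\phi^\top a^*$, the population least squares fit of $Z$ on $I\times Q$. In cases (a) and (b), it equals $\Pi_k\mu$ and $\Pi_kr$. The fit reproduces the span of $\phi$ and is bounded as an operator in supremum norm, because $\Sigma^{-1}$ is bounded. Its error is therefore of the order of the best uniform approximation error, which is $k^{-\alpha/d}$ for $r$ and $k^{-\beta/d}$ for $b$.

For $\theta$ on $[-h,h]\times Q$, let $J_x$ and $J_w$ be the Lebesgue projections onto polynomials in each variable. They are bounded in supremum norm, and
$$\theta-J_xJ_w\theta=(\theta-J_x\theta)+J_x(\theta-J_w\theta)=O(h^s+k^{-\beta/d}).$$
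This bound includes $x=0$, which proves (c). ∎

We record three properties of $\mathcal C$. First, it is subadditive over independent summands. Second, if $U$ is independent across $k$ cubes, then $\mathcal C(U)\lesssim k^{-1}\sup\operatorname{Var}U$. Third, if $U_1$ and $U_2$ are independent, then
$$\mathcal C(U_1U_2)\le\mathcal C(U_1)\sup EU_2^2+\|EU_1\|_\infty^2\,\mathcal C(U_2).\tag{7}$$
Indeed, with primes denoting evaluation at $w'$, the covariance of the product is
$$\operatorname{Cov}(U_1,U_1')\,E(U_2U_2')+EU_1\,EU_1'\,\operatorname{Cov}(U_2,U_2').$$
The second property and Lemma 1 give
$$\mathcal C(\hat\mu)+\mathcal C(\hat b)+\mathcal C(\hat r_{k_0})+\mathcal C(\hat r_K)\lesssim1/(mp).\tag{8}$$

*Proof of Lemma 2.* Let $\epsilon_j=1-rE\hat v_j$. The map $x\mapsto1/\max(x,1/L)$ is Lipschitz and sends $r$ to $1/r$. Therefore
$$|\epsilon_0|\lesssim n^{-\delta/3}+k_0^{-\alpha/d},\qquad \operatorname{Var}\hat v_0\lesssim k_0/(mp).$$
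By independence in (4),
$$\epsilon_{j+1}=\epsilon_j^2+r\,(E\hat r-r)\,(E\hat v_j)^2 .$$
Since $2^R\delta/3\ge1$, induction gives $|\epsilon_R|\lesssim k_0^{-\alpha/d}+n^{-1}$. The last step gives
$$|\epsilon_{R+1}|\lesssim k_0^{-2\alpha/d}+K^{-\alpha/d}+n^{-1}.$$
This is the stated bias bound, because $K\le k_0^2$.

For $j\le R$, all factors in $\hat v_j$ have bounded second moments. By induction, $\operatorname{Var}\hat v_j\lesssim k_0/(mp)$. These $\hat v_j$ are independent across the $k_0$ cubes, so $\mathcal C(\hat v_j)\lesssim1/(mp)$.

The last step has variance $O(K/(mp))$ by independence. Finally, apply (7) with $U_1=\hat r_K$ and $U_2=\hat v_R^{(2)}\hat v_R^{(3)}$. With (8) and subadditivity, this gives $\mathcal C(\hat v)\lesssim1/(mp)$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $e=\hat b-b$ and $A=\mu-\hat\mu\hat vr$, which are independent. By (2),
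$$(\mathbb PX^2)(\psi_n-\Psi)=\sigma^2\,\mathbb PD^\star+\mathbb P\ell,\qquad \ell=-(\hat H-H)(Y-b)-(X-\hat H)e.\tag{9}$$
Given the auxiliary folds, $P\ell=-\int Ae\,dF$. We bound the mean and the variance of $P\ell$, and then $(\mathbb P-P)\ell$.

*Mean.* We have $EA=(\mu-E\hat\mu)+(E\hat\mu)(1-rE\hat v)$. By (3) and Lemma 2, the second term contributes $O(K^{-\alpha/d}k_b^{-\beta/d}+n^{-1})$ to $\int EA\,Ee\,dF$.

In the first term, we may replace $E\hat\mu$ by $\Pi_{k_\mu}\mu$ at a cost of $O(n^{-1})$. The dyadic partitions are nested, so $E\hat b$ lies in the range of $\Pi_{k_\mu}$. By orthogonality,
$$\int(\mu-\Pi_{k_\mu}\mu)\,Ee\,dF=-\int(\mu-\Pi_{k_\mu}\mu)(b-\Pi_{k_\mu}b)\,dF=O\big(k_\mu^{-(\gamma+\beta)/d}\big).$$

*Variance.* By (7), (8) and Lemma 2, $\mathcal C(A)\lesssim\mathcal C(\hat v\hat\mu)\lesssim1/(mp)$. Both $\sup Ee^2$ and $\|EA\|_\infty$ are $O(n^{-c})$. Applying (7) again,
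$$\operatorname{Var}(P\ell)\le\mathcal C(Ae)\lesssim n^{-c}/(mp)=o(1/N).$$

*Empirical term.* Lemmas 1 and 2 give $\sup E(\hat\mu\hat v-\mu/r)^2\lesssim n^{-c}+K/(mp)$. Since $e$ is independent of $\hat\mu\hat v$, it follows that
$$E\,P\ell^2\lesssim p^{-1}\{n^{-c}+K/(mp)\}.\tag{10}$$
The function $\ell$ is independent of $\mathbb P$. Hence $(\mathbb P-P)\ell=o_P(N^{-1/2})+O_P(\sqrt{K\log n}/N)$.

To conclude, note that $\mathbb PX^2=\sigma^2+O_P(n^{-1/2})$ and $\mathbb PD^\star=O_P(N^{-1/2})$. Moreover, $(\mathbb P-P_n)D^\star$ is centered, with variance $(1/n'-1/n)PD^{\star2}=o(1/N)$. Substituting in (9) proves the proposition. ∎

*Proof of Theorem 1.* With $K=k_0$, the first term inside $O_P(\cdot)$ in Proposition 1 is $N^{-1/2}n^{-\delta/2+o(1)}$. The other two are of orders $n^{-\rho_1}$ and $n^{-\rho_2}$, where
$$\rho_1=\frac{\alpha\nu+\beta\max(\nu,\kappa)-\delta(\alpha+\beta)}{d},\qquad \rho_2=(1-\delta)\rho_\mu .$$
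For small $\delta$, $\rho_1>\nu/2$ by (G), and $\rho_2>\nu/2$ by (M). This proves the expansion.

Suppose now that $pPD^{\star2}\ge c_0$. Since $P|D^\star|^3\lesssim p^{-2}$, the Berry–Esseen bound for the standardized mean $P_nD^\star$ is $O(N^{-1/2})$.

Since $PD^{\star4}\lesssim p^{-3}$, we have $\mathbb PD^{\star2}/PD^{\star2}=1+O_P(N^{-1/2})$. Also,
$$(\mathbb PX^2)\hat D=\sigma^2D^\star+\ell-X^2(\psi_n-\Psi).$$
With (10), this gives $\mathbb P(\hat D-D^\star)^2=o_P(1/p)$. Thus $s_n^2/PD^{\star2}\to1$ in probability, and Slutsky's lemma applies. ∎

### A.3 Proof of Theorem 2

If (G) is strictly reversed, then $\rho_g<\nu/2$ and $\rho_c\le\beta\kappa/d<\nu/2$. If (M) is strictly reversed, then $\rho_c<\rho_\mu<\nu/2$. This proves the last assertion.

Fix $\rho>\rho^\star$. At least one of the following holds:

1. $\rho_g\le\nu/2$ and $\rho>\rho_g$;
2. $\rho>\max(\nu/2,\rho_c)$;
3. $\rho_\mu\le\nu/2$ and $\rho>\rho_\mu$.

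**Reduction.** We replace the sample by a Poisson process of intensity $2nP$. This process contains an $n$-sample with probability tending to one, whatever $P$.

In each case we construct two priors on $\mathcal M_n$, indexed by $\tau=\pm1$, with two properties. First, the squared Hellinger distance $\mathsf H^2$ between the two mixtures tends to zero. Second, up to exchanging the labels, $\tau\Psi\ge n^{-\rho}$ with prior probability tending to one. The theorem then follows by regarding the sign of $T_n$ as a test. We use the subadditivity of $\mathsf H^2$ over independent components.

**Baseline.** Let $S(x)=\operatorname{sign}(x)\mathbf 1\{|x|>1/2\}$. The baseline law has $f=1$, $g=p$, $f_1=1-p+S/4$ and $\theta=0$. Its conditional mean exposure is $\mu_0=3/32$.

We always take $Y\in\{-1,1\}$, so that $\theta$ determines the conditional law of $Y$. In all our perturbations, $\theta$ is even in $x$ and vanishes for $|x|>1/2$, while $f_1$ is even on $[-1/2,1/2]$. Therefore
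$$\Psi=-\sigma^{-2}\int\mu b\,dF,\qquad\sigma^2\le1.\tag{11}$$

Let $B$ be a smooth $[0,1]$-valued function supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Write $B_Q$ for its affine copy on a box $Q$. Let $\xi$ be smooth, even, $[0,1]$-valued and supported in $[-1/2,1/2]$, with $\xi(0)=1$.

Every amplitude below is a small constant $c$ times the Hölder power of the corresponding width. For large $n$, the resulting laws thus satisfy A1–A4.

**An extrapolation variable.** Fix a large integer $J$. Let $\Gamma$ be uniform on $J+1$ distinct points of $[3/4,5/4]$. Let $q$ be a small positive multiple of the Lagrange weights that extrapolate from these points to $0$. Then $|q|\le1/2$ and, for some $\bar q>0$,
$$E\{q(\Gamma)\,T(\Gamma)\}=\bar q\,T(0)\quad\text{for every polynomial $T$ of degree at most }J.\tag{12}$$

**Masking.** Consider the partition into $k$ dyadic cubes, with $k\to\infty$. Put $h=k^{-\beta/(sd)}$ and $\zeta=ck^{-\beta/d}$.

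To *mask a cube $C$ with parameter $t\in[-2,2]$*, draw $\Gamma$ and a sign $\vartheta$ such that $E(\vartheta|\Gamma)=tq(\Gamma)$. For $w\in C$, set
$$\theta(x,w)=\zeta\vartheta B_C(w)\xi(x/h).$$
Then multiply $f_1(x|w)$ by $\Gamma$ on $0<|x|\le h$, and by $2-\Gamma$ on $h<|x|\le2h$. This preserves total mass and $\mu$. It gives $E\vartheta=t\bar q$.

Call $C$ *crowded* if more than $J$ points have $W\in C$ and $0<|X|\le2h$. This event has probability $O((nh/k)^{J+1})$, and
$$nh/k=nk^{-1/\kappa}.\tag{13}$$
Let $a_C$ be the number of points with $W\in C$ and $X=0$.

**Lemma 3.** *Suppose that $g$ is constant on $C$. The mixture law of the points in $[-2h,2h]\times C$ under parameter $t$ has density $1+tu_C$ with respect to that under parameter $0$. The statistic $u_C$ depends neither on $t$ nor on the value of $g$. It satisfies $|u_C|\le1/2$. If $C$ is not crowded, then $|u_C|\le2\zeta a_C$.*

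*Proof.* Let $i$ and $j$ be the numbers of points with $0<|X|\le h$ and with $h<|X|\le2h$. Put $z_l=Y_l\zeta B_C(W_l)\xi(X_l/h)$, and write
$$\prod_l(1+\vartheta z_l)=\mathsf e+\vartheta\,\mathsf o .$$
The total intensity does not depend on $(\Gamma,\vartheta)$. The conditional likelihood is therefore proportional to $\Gamma^i(2-\Gamma)^j(\mathsf e+\vartheta\mathsf o)$. Averaging gives the density $1+tu_C$, with
$$u_C=\frac{\mathsf o}{\mathsf e}\cdot\frac{E\{q(\Gamma)\Gamma^i(2-\Gamma)^j\}}{E\{\Gamma^i(2-\Gamma)^j\}},\qquad \frac{\mathsf o}{\mathsf e}=\tanh\sum_l\operatorname{artanh}z_l .$$
Hence $|u_C|\le1/2$.

Suppose that $i+j\le J$. If $i\ge1$, then $u_C=0$ by (12). If $i=0$, only the $a_C$ points at the reference level can have $z_l\neq0$. Then $|\mathsf o/\mathsf e|\le2\zeta a_C$. ∎

Thus, outside crowded cubes, the continuum by itself carries no information about $t$, although $t$ shifts the mean of $b$.

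#### Case 1

Let $\kappa_0=2(\nu-\rho_g)$, so that $\kappa_0\ge\nu$. The increasing function $x\mapsto x+2\{\alpha x+\beta\max(x,\kappa)\}/d$ is the maximum of two affine functions. Solving for each of them shows that it equals $2\nu$ at $x=\kappa_0$. Equivalently,
$$\rho_g=\frac{\alpha\kappa_0+\beta\max(\kappa_0,\kappa)}{d}.\tag{14}$$
Also, $\rho_g\le\nu/2$ implies $\alpha<d/2$.

For a small $\epsilon>0$, take nested dyadic partitions into $k_1\asymp n^{\kappa_0+\epsilon}$ large cubes and $k\asymp n^{\max(\kappa_0,\kappa)+2\epsilon}$ small cubes. Put $\eta=ck_1^{-\alpha/d}$.

Independently for each large cube $Q$, draw a fair sign $\lambda$. On $Q$, set
$$g=p(1+\eta\lambda B_Q).$$
To compensate, subtract $4p\eta\lambda B_Q(w)$ from $f_1(x|w)$ on $1/4<|x|\le1/2$. This leaves $\mu=\mu_0$.

Let $Q^\circ$ be the central cube of $Q$ with half its side length. It is a union of small cubes, and $B_Q=1$ on it. Given $\lambda$, mask these small cubes independently, with parameter $\tau t_\lambda$, where
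$$t_\lambda=\frac{\lambda}{1+\eta\lambda}.$$

*Separation.* The variable $k^{-1}\sum_C\vartheta_C$, summed over all masked cubes, has mean $-2^{-d}\tau\bar q\,\eta/(1-\eta^2)$. Its variance is at most $1/k_1$, which is $o(\eta^2)$ because $\alpha<d/2$.

By (11), $\tau\Psi\gtrsim\eta\zeta$ with probability tending to one. By (14), $\eta\zeta\gg n^{-\rho}$ when $\epsilon$ is small enough.

*Distance.* The data over distinct large cubes are independent under both mixtures. Fix one such cube $Q$. As reference law, take the mixture with $\eta=0$ and all mask parameters equal to $0$. Write $E_0$ for its expectation.

Let $a=\sum_{C\subset Q^\circ}a_C$. Under the reference law, $a$ is Poisson with mean $m_0\asymp N/k_1=o(1)$. By Lemma 3, the two mixtures have densities
$$\mathcal L_\tau=\frac12\sum_{\lambda=\pm1}G_\lambda\,(1+\eta\lambda)^a\prod_{C\subset Q^\circ}(1+\tau t_\lambda u_C).$$
Here $G_\lambda=e^{-m_0\eta\lambda}G'_\lambda$, and $G'_\lambda$ is the likelihood ratio of the points over $Q$ that lie outside $[-2h,2h]\times Q^\circ$. Under the reference law, the pair $(G_+,G_-)$ is independent of $a$.

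The squared Hellinger distance between two Poisson processes is at most that between their intensities. Hence
$$E_0\big(\sqrt{G'_+}-\sqrt{G'_-}\big)^2\lesssim (n/k_1)(p+p^2)\eta^2\lesssim m_0\eta^2 .$$
It follows that
$$E_0\big(\sqrt{G_+}-\sqrt{G_-}\big)^2\lesssim m_0\eta^2,\qquad E_0G_\pm\lesssim1.\tag{15}$$

Consider the event that $a\le J$ and that no small cube of $Q^\circ$ is crowded. On this event, $\sum_C|u_C|\le2J\zeta=o(1)$, so $\mathcal L_\pm\gtrsim G_++G_-$. Define the odd polynomial
$$\Phi(t)=\prod_C(1+tu_C)-\prod_C(1-tu_C).$$
Both $\Phi$ and its derivative are $O(\zeta)$ on $[-2,2]$, and
$$\mathcal L_+-\mathcal L_-=\frac12\sum_\lambda G_\lambda(1+\eta\lambda)^a\,\Phi(t_\lambda).$$
There are three possibilities.

- If $a=0$, then $\Phi=0$.
- If $a=1$, at most one $u_C$ is nonzero, so $\Phi$ is linear. Then $(1+\eta\lambda)\Phi(t_\lambda)=\lambda\Phi(1)$ exactly.
- If $2\le a\le J$, then $(1+\eta\lambda)^a\Phi(t_\lambda)=\lambda\Phi(1)+O(\eta\zeta)$.

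Consequently, on the same event,
$$\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\lesssim\zeta^2\mathbf 1\{a\ge1\}\big(\sqrt{G_+}-\sqrt{G_-}\big)^2+\eta^2\zeta^2\mathbf 1\{a\ge2\}(G_++G_-).$$
By independence and (15), the right-hand side has expectation $O(\eta^2\zeta^2m_0^2)$.

The complementary event contributes at most the sum of its probabilities under the two mixtures. Summing over $Q$ gives
$$\mathsf H^2\lesssim\frac{\eta^2\zeta^2N^2}{k_1}+k_1\Big(\frac N{k_1}\Big)^{J+1}+k\Big(\frac{nh}{k}\Big)^{J+1}.$$
The first term is at most $n^{-\epsilon+o(1)}$, by (14) and the definition of $\kappa_0$. The ratios $N/k_1$ and $nh/k$ decrease polynomially, by $\kappa_0\ge\nu$ and (13). The other two terms thus vanish for a large enough fixed $J$.

#### Case 2

Choose $\rho'$ strictly between $\max(\nu/2,\rho_c)$ and $\rho$.

If $\beta\ge d/2$, then $\rho_c=s/(2s+1)$. Use the two laws with $\theta=\tau ch^s\xi(x/h)$, where $h=n^{-\rho'/s}$. By (11), their parameters have opposite signs and are of order $n^{-\rho'}$. Moreover $\mathsf H^2\lesssim n^{1-2\rho'}(p+h)\to0$.

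If $\beta<d/2$, then $\rho_c=\beta\kappa/d$. Take $k\asymp n^{d\rho'/\beta}$, and note that this exponent exceeds both $\kappa$ and $\nu$. Starting from the baseline, mask every cube independently with parameter $\tau$.

By (11) and the law of large numbers, $-\tau\Psi\gtrsim\zeta\asymp n^{-\rho'}$ with probability tending to one. Since $N/k\to0$, we have $Ea_C^2\lesssim N/k$. Lemma 3 then gives
$$\mathsf H^2\lesssim N\zeta^2+k(nh/k)^{J+1},$$
which tends to zero for large $J$, by (13).

#### Case 3

Here $\gamma<d/2$. Take $k\asymp n^{1+\epsilon}$, $\eta=ck^{-\gamma/d}$ and $\zeta=ck^{-\beta/d}$. Cut each cube into two equal boxes $Q'$ and $Q''$.

Independently for each cube, draw $\Gamma$, an independent fair sign $\lambda$, and a sign $\vartheta$ with
$$E(\vartheta|\lambda,\Gamma)=\tau\lambda q(\Gamma)/\Gamma .$$
Set $f=\Gamma$ on $Q'$ and $f=2-\Gamma$ on $Q''$. Keep $g=p$. On the cube, add $\eta\lambda B_{Q'}(w)S(x)$ to $f_1$, and set $\theta=\zeta\vartheta B_{Q'}(w)\xi(x)$. Then $\mu=\mu_0+\frac38\eta\lambda B_{Q'}$.

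*Separation.* We have $E(\Gamma\vartheta)=0$ and $E(\Gamma\vartheta\lambda)=\tau\bar q$. Hence $\tau\int\mu b\,dF$ has a positive mean of order $\eta\zeta$. Its variance is $O(\zeta^2/k)=o(\eta^2\zeta^2)$. For small $\epsilon$, $\eta\zeta\gg n^{-\rho}$, and (11) gives the required separation.

*Distance.* Suppose that a cube has $i$ points over $Q'$ and $j$ points over $Q''$. Its likelihood relative to the baseline is
$$\Gamma^i(2-\Gamma)^j\prod_l(1+\lambda U_l)\prod_l(1+\vartheta z_l),$$
where
$$U_l=\frac{\eta B_{Q'}(W_l)S(X_l)}{1-p+S(X_l)/4},\qquad z_l=Y_l\zeta B_{Q'}(W_l)\xi(X_l).$$
Note that $U_lz_l=0$, because $S\xi=0$.

Write the last product as $\mathsf e+\vartheta\mathsf o$. After averaging, the only term that depends on $\tau$ is
$$\tau\,\mathsf o\cdot E\{q(\Gamma)\Gamma^{i-1}(2-\Gamma)^j\}\cdot E\Big\{\lambda\prod_l(1+\lambda U_l)\Big\}.$$
This term vanishes whenever $i+j\le J$:

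- If $i=0$, then $\mathsf o=0$.
- If $i=1$, then either $\mathsf o=0$, or all $U_l$ vanish and the last factor is $E\lambda=0$.
- If $i\ge2$, the middle factor is zero by (12).

Thus $\mathsf H^2\lesssim k(n/k)^{J+1}$, which tends to zero for large $J$. This completes the proof of Theorem 2. ∎

### A.4 Proof of Theorem 3

It suffices to approach each of the two exponents whose maximum is $\rho^\star$.

*The exponent $\rho_c$.* Let $\tilde b$ be the fit (c) of Lemma 1 on $[-h,h]\setminus\{0\}$, with
$$h=\max\big(n^{\kappa-1},n^{-1/(2s+1)}\big),\qquad k\asymp n^{1-\delta}h,$$
and $\delta$ small. Consider $T_n=\mathbb P\{X(Y-\tilde b(W))\}/\mathbb PX^2$. Then
$$T_n-\Psi=-\frac{\int\mu(\tilde b-b)\,dF}{\mathbb PX^2}+O_P(n^{-1/2}).$$
By Lemma 1, the integral has mean $O(h^s+k^{-\beta/d}+n^{-1})$ and variance $O(1/(mh))$. The error is therefore $O_P(n^{-\rho_c+O(\delta)})$.

*The exponent $\min(\nu/2,\rho_g,\rho_\mu)$.* If (G) holds, take $K=k_0$ in Proposition 1. As in the proof of Theorem 1, the error is $O_P(n^{-\min(\nu/2,\rho_\mu)+O(\delta)})$.

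Suppose instead that (G) fails and (5) holds. Let $\kappa_0=2(\nu-\rho_g)$ as in Case 1, so that $\nu\le\kappa_0<2\nu$. Condition (5) says that the increasing function considered there is at least $2\nu$ at $x=\kappa$. Hence $\kappa_0\le\kappa<1$.

For small $\delta$, the choice $K\asymp n^{\kappa_0}$ is therefore admissible, and $k_b\asymp n^{\kappa-\delta}$. By (14),
$$\frac{\sqrt{K\log n}}{N}=n^{-\rho_g+o(1)},\qquad K^{-\alpha/d}k_b^{-\beta/d}\asymp n^{-\rho_g+\delta\beta/d}.$$
Proposition 1 gives an error $O_P(n^{-\min(\rho_g,\rho_\mu)+O(\delta)})$. In every case $\delta$ can be taken arbitrarily small, which proves the theorem. ∎
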